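# Warm-Started Online Deblurring with Optimal Query Complexity: The Exponent Is 3/16

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient queries per round a warm-started solver needs to deblur a changing image. Zhao, Zhu, Liu and Yin showed that one query gives dynamic regret proportional to the squared path length, and proposed ill-conditioned deblurring as an application. Their coefficient, however, grows with the condition number $\kappa$. We prove that $\Theta(\kappa^{3/16})$ queries per round are necessary and sufficient to remove this growth. The lower bound uses one explicit video and holds for every warm-started Krylov solver, even one tuned in hindsight. Plain gradient descent with randomly timed long steps attains it against an adaptive adversary. For deterministic schedules the answer is $\Theta(\kappa^{1/5})$, whereas warm-started conjugate gradients needs $\Omega(\kappa^{1/4})$. We also find the optimal coefficient, up to absolute constants, for every query budget.

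## 1 Introduction

In online deblurring, a fixed invertible matrix $A$ blurs a video $x_1^*,x_2^*,\dots$. In round $t$ the learner submits an image $x_t$ and pays $f_t(x_t)$, where

$$f_t(x)=\tfrac12\|Ax-Ax_t^*\|^2 .$$

It then queries $K$ gradients of $f_t$ to prepare $x_{t+1}$. We scale the losses to be $1$-smooth and $1/\kappa$-strongly convex, and set $x_0^*=x_1=0$. The dynamic regret and the squared path length are

$$R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad \mathcal S_T=\sum_{t=1}^T\|x_t^*-x_{t-1}^*\|^2 .$$

Online Multiple Gradient Descent (OMGD) achieves $R_T\le2\mathcal S_T$ with $K=O(\kappa)$ [2]. Zhao et al. [1] obtained $R_T=O(\mathcal S_T)$ for Online Gradient Descent (OGD), which has $K=1$, and argued that the saving is important for deblurring. The coefficient in their Theorem 3 has order $V\kappa^2$, where $V$ bounds the ratio between nonzero moves of the minimizer. This leaves open how many queries can be saved while keeping a *$\kappa$-free* guarantee, meaning $R_T\le C\mathcal S_T$ with an absolute constant $C$.

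We answer this for solvers that restart each round from the previous image. They include OGD and OMGD with any learning-rate rule, as well as restarted Chebyshev, Nesterov and conjugate gradient (CG) iterations. **For these solvers, a $\kappa$-free guarantee in expectation takes $\Theta(\kappa^{3/16})$ queries per round.**

*Table 1. Bounds for online deblurring. The first two rows also hold for non-quadratic losses.*

| Solver | Coefficient of $\mathcal S_T$ | Queries for a $\kappa$-free guarantee |
|---|---|---|
| OMGD [2] | $O(1)$ with $K=O(\kappa)$ | $O(\kappa)$ |
| OGD [1] | $O(V\kappa^2)$ with $K=1$ | not attained |
| Warm-started CG (Theorem 5) | $\Omega(1+\kappa/K^4)$ | $\Omega(\kappa^{1/4})$ |
| Best stationary solver (Theorem 5) | $\Theta(1+\kappa/K^4)$ | $\Theta(\kappa^{1/4})$ |
| Best deterministic schedule (Theorem 4) | $\Theta(1+(\kappa/K^5)^{2/3})$ | $\Theta(\kappa^{1/5})$ |
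| Best warm-started solver (Theorem 3) | $\Theta(1+(\kappa^3/K^{16})^{1/5})$ | $\Theta(\kappa^{3/16})$ |

The hard example is a horizontal blur that averages two neighbouring pixels. A fine stripe pattern fades in steadily, while new patterns appear in other rows. Following the stripe requires aggressive updates, and these amplify the new patterns. The table also shows that a fixed gradient descent schedule needs polynomially fewer queries than CG, although CG is optimal within each round.

Section 2 discusses earlier work, and Section 3 gives the model and the algorithm. Section 4 presents the two main estimates. Section 5 derives the query complexities, and Section 6 concludes. The theorems and lemmas are proved in the appendix.

## 2 Related work

### 2.1 Learning rates in the static environment

Chebyshev learning rates accelerate gradient descent on quadratics [7]. Our algorithm uses their stable ordering, due to Lebedev and Finogenov [8]. Agarwal, Goel and Zhang [9] bounded products over intervals of this ordering and deduced stability under bounded perturbations. They also studied partial acceleration. Lemma 2 is a variant of the estimates in [8, 9].

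Tsai, Fatkhullin, Zhang and He [10] showed that a stable positive schedule with a large average step must contain much larger steps. This is the closest precedent for our lower bound. Theorem 2 establishes such a principle for arbitrary polynomial updates of degree $K$, whose roots may be negative or complex. Our CG example makes Greenbaum's static worst case [11] recur in every round.

### 2.2 Query complexity in the dynamic environment

Mokhtari et al. [3] bounded the regret of OGD by the path length. Zhang et al. [2] introduced the squared path length, and Zhao and Zhang [4] added a function-variation bound for OMGD. Hadiji, Sachs and Guzmán [5] proved a squared-path-length bound for every contractive update, with no assumption on $V$. With an accelerated inner solver, it gives a $\kappa$-free guarantee from $O(\sqrt\kappa)$ queries.

Madden, Becker and Dall'Anese [6] proved that one-query first-order methods can trail a unit-speed minimizer by a distance $\Omega(\sqrt\kappa)$. Through strong convexity, this forces only a constant regret coefficient.

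## 3 Preliminaries

### 3.1 Notations and assumptions

- The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.
- We take $\kappa\ge2$ and write $\alpha=1/\kappa$, $\bar\kappa=\kappa/K^2$ and $H=A^\top A$.
- The error is $e_t=x_t-x_t^*$. The move is $w_t=x_t^*-x_{t-1}^*$, and $\delta_t=\|w_t\|$.
- For a polynomial $p$, we write $\|p\|=\max_{\lambda\in[\alpha,1]}|p(\lambda)|$.

**Assumption 1.** The domain is $\mathbb R^d$, with $d$ arbitrary, and the spectrum of $H$ lies in $[\alpha,1]$.

**Assumption 2** (used only where stated). For a given $V\in[1,\infty]$, we have $\delta_s\le V\delta_t$ for all $s,t\le T$. The value $V=\infty$ means no restriction.

Assumption 4 of [1] is the same condition with zero moves exempted. Theorem 4 treats both versions.

**Definition 1.** A solver is *warm-started with $K$ queries* if

$$x_{t+1}\in x_t+\operatorname{span}\{g_t,Hg_t,\dots,H^{K-1}g_t\},\qquad g_t=\nabla f_t(x_t).$$

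Equivalently, $x_{t+1}-x_t^*=q_t(H)e_t$ for a real polynomial $q_t$ with $\deg q_t\le K$ and $q_t(0)=1$. We call such polynomials *admissible*. The solver is *scheduled* if the $q_t$ are fixed in advance, possibly using $A,K,V,T$. It is *stationary* if all $q_t$ equal one polynomial determined by $\kappa$ and $K$.

Unrolling the recursion gives

$$e_t=-\sum_{s\le t}G_{s,t}(H)w_s,\qquad G_{s,t}=\prod_{s\le r<t}q_r. \tag{1}$$

An *adaptive adversary* chooses $x_t^*$ knowing $x_t$ and all coins tossed before round $t$.

### 3.2 Algorithm

Fix a power of two $N\ge1$. A *block* is an integer interval $[i,i+n)$ with $i\ge0$, $n\mid N$ and $n\mid i$. Blocks of size $N$ have angle $\pi/2$. The left and right halves of a block of angle $\theta$ have angles $\theta/2$ and $\pi/2-\theta/2$. Let $\theta_i$ be the angle of $\{i\}$, and put

$$\sigma_i=\frac1{\sin^2\theta_i},\qquad n_i=\gcd(i,N),\qquad \gamma_i=1+\frac{n_i^2}{N}.$$

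Counting the multiples of each power of two gives

$$\sum_{i=1}^b n_i^2\le\sum_{2^r\le\min\{b,N\}}4^r\frac b{2^r}\le2b\min\{b,N\}. \tag{2}$$

> **Algorithm 1: OMGD with filtered long steps.**
>
> Set $k=\lceil K/2\rceil$ and $t_0=-1$. Define the *long rounds* $t_1<t_2<\cdots$ in one of two ways.
>
> - *Deterministic timing:* $t_i-t_{i-1}=2$.
> - *Random timing:* from round $t_{i-1}+2$ on, toss a fresh coin of success probability $1/\gamma_i$ in each round. The first success is $t_i$.
>
> In round $t$, take gradient steps on $f_t$, starting from $x_t$, and call the result $x_{t+1}$.
>
> 1. If $t=t_i$, use the rates $\sin^{-2}\frac{\theta_i+j\pi}{k}$ for $0\le j<k$, and $\sin^{-2}\frac{j\pi}{k}$ for $1\le j<k$.
> 2. Otherwise use the rates $\sin^{-2}\frac{j\pi}{k+1}$ for $1\le j\le k$.

Each round uses at most $K$ queries. Under both timings the gaps $t_i-t_{i-1}$ are independent, are at least $2$, and have mean at most $2\gamma_i$.

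## 4 A framework for matching bounds

### 4.1 High-level thought

Informally, suppose that the learning rates of a round sum to $K^2N$ on average. The regret then has two sources.

1. **Lag.** Unit drift in the flattest direction leaves an error of about $\kappa/(K^2N)$. This costs $\kappa/(K^4N^2)$ per round.
2. **Overshoot.** Stability requires about one round in $N$ to amplify some errors by $N^2$. A filter can confine the damage to eigenvalues of order $1/K^2$. A unit move just before such a round then costs $N^4/K^2$.

The overshoot coefficient is therefore $N^4/K^2$ if the adversary can time its moves, and $N^3/K^2$ otherwise. Balancing it against the lag gives the last two rows of Table 1.

### 4.2 Meta framework

The first theorem shows that this balance is achievable.

**Theorem 1.** With random timing, against every adaptive adversary, Algorithm 1 satisfies

$$\mathbb E R_T\lesssim\Big(1+\frac{\kappa}{K^4N^2}+\frac{N^3}{K^2}\Big)\mathbb E\mathcal S_T .$$

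With deterministic timing and under Assumption 2, it satisfies

$$R_T\lesssim\Big(1+\frac{\kappa}{K^4N^2}+\frac{N^3\min\{V^2,N\}}{K^2}\Big)\mathcal S_T .$$

For the converse, we measure the progress and the amplification of an admissible $q_t$ by

$$a_t=-q_t'(0)/K^2,\qquad b_t=e^4\|q_t\| .$$

**Theorem 2.** Let $N\ge2$ be real with $N^2\le\bar\kappa$. Let $(q_t)_{t\in I}$ be finitely many admissible polynomials with $b_t\le N^4/8$. Then

$$\sum_{t\in I}\min\{a_t,N^2\}\le8N|I|+2N^2\log\Big\|\prod_{t\in I}q_t\Big\|+\frac{10}{N^2}\sum_{t\in I}b_t .$$

**Remark 1.** Theorem 2 assumes nothing about how the polynomials were selected. This is why our main lower bound survives tuning in hindsight.

## 5 Optimal query complexity for online deblurring

Define

$$\Phi_V=1+\min\Big\{\Big(\frac{\kappa}{K^5}\Big)^{2/3},\ \Big(\frac{V^4\kappa^3}{K^{16}}\Big)^{1/5}\Big\}.$$

In particular, $\Phi_1\asymp1+(\kappa^3/K^{16})^{1/5}$ and $\Phi_\infty=1+(\kappa/K^5)^{2/3}$.

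**Theorem 3** (all warm-started solvers). Let $\kappa\ge2$ and $K\ge1$.

(a) For every $T\ge\kappa$, there are a two-pixel blur and a video with all $\delta_t=1$ on which every sequence of admissible polynomials has $R_T\gtrsim\Phi_1\mathcal S_T$.

(b) Algorithm 1 with random timing and a suitable $N=N(\kappa,K)$ has $\mathbb ER_T\lesssim\Phi_1\mathbb E\mathcal S_T$ for every $A$, every $T$ and every adaptive adversary.

**Theorem 4** (scheduled solvers). Let $\kappa\ge2$, $K\ge1$ and $V\in[1,\infty]$.

(a) For every $T\ge\kappa$ and every scheduled solver, some instance satisfying Assumption 2 has $R_T\gtrsim\Phi_V\mathcal S_T>0$.

(b) Algorithm 1 with deterministic timing and a suitable $N=N(\kappa,K,V)$ has $R_T\lesssim\Phi_V\mathcal S_T$ on every instance satisfying Assumption 2.

(c) For $V=\infty$, the instance in (a) can be chosen so that all nonzero moves have the same length.

**Theorem 5** (CG and stationary solvers). For every $T\ge\kappa^2$, some instance forces $R_T\gtrsim(1+\kappa/K^4)\mathcal S_T>0$ on the solver that runs $K$ steps of CG in each round. For the best stationary solver, the supremum of $R_T/\mathcal S_T$ over instances and horizons has order $1+\kappa/K^4$.

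**Corollary 1.** As $\kappa\to\infty$, a budget $K=K(\kappa)$ permits a $\kappa$-free guarantee if and only if

- $K=\Omega(\kappa^{3/16})$, for warm-started solvers, in expectation;
- $K=\Omega(\min\{\kappa^{1/5},V^{1/4}\kappa^{3/16}\})$, for scheduled solvers under Assumption 2;
- $K=\Omega(\kappa^{1/4})$, for stationary solvers.

*Proof.* These are the conditions under which $\Phi_1$, $\Phi_V$ and $1+\kappa/K^4$, respectively, stay bounded. ∎

**Remark 2.** No analysis and no learning-rate rule can make the guarantee of [1] $\kappa$-free with $O(1)$ gradient steps per round. This covers line search, Polyak steps and Barzilai–Borwein steps.

**Remark 3.** By Theorem 4(c), Assumption 4 of [1] does not improve the order of the optimal scheduled coefficient, even with $V=1$. If pauses are also excluded, it improves the order exactly when $V=o(\bar\kappa^{1/12})$ and $\Phi_\infty$ is large.

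**Remark 4.** The upper bounds use a fixed quadratic, exact gradients and no projection. The lower bounds do not cover preconditioned or direct solvers, or updates that carry momentum or a recycled subspace between rounds. The dimension of the hard video is polynomial in $\kappa$ and linear in $T$.

## 6 Conclusion

For online deblurring, the $O(\kappa)$ queries of OMGD can be reduced to $\Theta(\kappa^{3/16})$ at the cost of an absolute constant in the expected regret. No warm-started solver does better. We leave open the exact threshold for deterministic rules that adapt to the observed gradients, which lies between $\kappa^{3/16}$ and $\kappa^{1/5}$.

## Appendix: Proof of theorems

Lemmas 1–5 are stated and proved in the next section.

### Proof of Theorem 1

We may assume $\mathbb E\mathcal S_T<\infty$. The regret splits along an orthonormal eigenbasis of $H$. Fix a basis vector with eigenvalue $\lambda=\sin^2\varphi$, where $\varphi\in(0,\pi/2]$. In the two cases below, $e_t$ and $w_t$ denote coordinates along this vector, and $q_t$ and $G_{s,t}$ are evaluated at $\lambda$. Put

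$$\mu=\sin^2(k\varphi),\qquad \ell=\min\{1,k^2\lambda\}.$$

Then $\mu\le\ell$. By Lemma 1, $q_{t_i}=F_k(\lambda)(1-\sigma_i\mu)$, and $q_t=F_{k+1}(\lambda)$ in all other rounds.

**Case 1: $k^2\lambda\le N^{-2}$.** Here $k\varphi\le\pi/2$, so $\mu\ge\frac25k^2\lambda$. By Lemma 2(a) and periodicity, any $N$ consecutive $\sigma_i$ sum to $N^2$. Hence all $q_t$ lie in $[0,1]$, and any $N$ consecutive long rounds contribute a factor of at most $e^{-N^2\mu}$.

Condition on the history just before the coin of round $s$, which determines $e_s$ and $w_s$. Group the rounds $t\ge s$ by $\lfloor j/N\rfloor$, where $j$ counts the long rounds in $[s,t)$. By (2) and the independence of the coins, each group has expected length at most $2\sum_{i=1}^N\gamma_i\le6N$. So the conditional mean of $\sum_{t\ge s}G_{s,t}$ is at most

$$\frac{6N}{1-e^{-N^2\mu}}\le\Lambda:=\frac{30}{Nk^2\lambda}.$$

From $e_t+w_t=q_{t-1}e_{t-1}$ we get $e_t^2\le q_{t-1}e_{t-1}^2+2|e_tw_t|$. Since $e_1=-w_1$, it follows that $e_t^2\le2\sum_{s\le t}G_{s,t}|e_sw_s|$. Therefore

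$$\mathbb E\sum_te_t^2\le2\Lambda\,\mathbb E\sum_t|e_tw_t| .$$

Cauchy–Schwarz and $\lambda\ge1/\kappa$ now give

$$\lambda\,\mathbb E\sum_te_t^2\le4\lambda\Lambda^2\,\mathbb E\sum_tw_t^2\lesssim\frac{\kappa}{k^4N^2}\,\mathbb E\sum_tw_t^2 . \tag{3}$$

**Case 2: $k^2\lambda>N^{-2}$.** Now $\ell\ge N^{-2}$. Let $\rho=e^{-\ell/6}$, so that $1/(1-\rho)\le7/\ell$.

Fix $s<t$. By Lemma 1, the filter $F\in\{F_k,F_{k+1}\}$ of round $s$ satisfies $\sqrt\lambda F\le\sqrt\ell/k$. At least $(t-s-2)/2$ of the rounds $s+1,\dots,t-1$ are not long, and each of these contributes at most $\rho^2$. All other filters are at most $1$. Writing $p_I=\prod_{i\in I}(1-\sigma_i\mu)$, we obtain

$$\sqrt\lambda\,|G_{s,t}|\le\frac{2\sqrt\ell}{k}\,\rho^{t-s}\,\big|p_{\{i:\,s\le t_i<t\}}\big| .$$

Let $j_{i,t}$ be the number of long rounds in $[t_i,t)$. With $h_i$ from Lemma 3, set

$$m_t=\sum_{s\le t}\rho^{t-s}|w_s|,\qquad Y_t=\sum_{i\ge1:\,t_i<t}\rho^{t-t_i}h_i(j_{i,t})\,m_{t_i}.$$

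Equation (1) and Lemma 3(a) give

$$\sqrt\lambda\,|e_t|\le|w_t|+\frac{\sqrt\ell}{k}(4m_t+2Y_t). \tag{4}$$

By Cauchy–Schwarz,

$$\ell m_t^2\le7\sum_{s\le t}\rho^{t-s}w_s^2,\qquad\text{hence}\qquad \ell\sum_tm_t^2\le49N^2\sum_tw_t^2 . \tag{5}$$

The nonzero terms of $Y_t$ have $j_{i,t}<N$. Their indices thus lie among $N$ consecutive integers, over which $\sum n_i^2\le2N^2$ by (2). Also $t-t_i\ge j_{i,t}$. Another application of Cauchy–Schwarz gives

$$Y_t^2\le2N^2\sum_{i\ge1:\,t_i<t}n_i^{-2}\rho^{j_{i,t}}h_i(j_{i,t})^2m_{t_i}^2 .$$

For $1\le j<n_i$, exactly $t_{i+j}-t_{i+j-1}$ rounds $t$ have $j_{i,t}=j$. This gap is independent of $(t_i,m_{t_i})$, and its mean is at most $2\gamma_{i+j}=2\gamma_j$. Lemma 3(b) therefore yields

$$\mathbb E\sum_{t\le T}Y_t^2\lesssim N^2\ell^{7/6}\,\mathbb E\sum_{i\ge1:\,t_i\le T}n_i^2m_{t_i}^2 . \tag{6}$$

**Summing over eigenvectors.** We have $\ell^{7/6}\rho^j\lesssim(1+j)^{-7/6}$ uniformly over $\ell\in(0,1]$ and $j\ge0$. Define

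$$Z_t=\sum_{s\le t}(1+t-s)^{-7/6}\delta_s^2,\qquad Q=\sum_{i\ge1:\,t_i\le T}n_i^2Z_{t_i}.$$

Combining (3)–(6) and using $k\asymp K$, we get

$$\mathbb ER_T\lesssim\Big(1+\frac{\kappa}{K^4N^2}+\frac{N^2}{K^2}\Big)\mathbb E\mathcal S_T+\frac{N^2}{K^2}\,\mathbb EQ .$$

Since $\sum_{j\ge1}j^{-7/6}\le7$, we have $\sum_{t\le T}Z_t\le7\mathcal S_T$.

With random timing, $Z_t$ and the index $i$ of the next long round are determined before the coin of round $t$. That round is long with probability at most $1/\gamma_i\le N/n_i^2$. Thus $\mathbb EQ\le7N\,\mathbb E\mathcal S_T$.

With deterministic timing, $n_i\le N$ gives $Q\le7N^2\mathcal S_T$. Assumption 2 gives $Z_t\le7V^2\mathcal S_T/T$, so (2) also gives $Q\le14NV^2\mathcal S_T$. Both claims follow. ∎

### Proof of Theorem 2

We evaluate the product at the complex point $z=-e^{\mathrm i\pi/3}/(KN)^2$, which satisfies $|z|\ge\alpha$. Put $y_t=a_t/N^2$. By Lemma 4(b), $q_t(z)$ is within $2b_t/N^4\le1/4$ of $1+y_te^{\mathrm i\pi/3}$. The latter number has modulus $\sqrt{1+y_t+y_t^2}\ge\sqrt3/2$. Using $\log(1-x)\ge-2x$ on $[0,1/2]$, we get

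$$\log|q_t(z)|\ge\tfrac12\log(1+y_t+y_t^2)-\frac{5b_t}{N^4}\ge\tfrac12\min\{y_t,1\}-\frac{5b_t}{N^4}.$$

The last step holds because $e^y\le1+y+y^2$ for all real $y\le1$, and $\log3>1$.

On the other hand, Lemma 4(a) applied to the product gives

$$\sum_{t\in I}\log|q_t(z)|\le\log\Big\|\prod_{t\in I}q_t\Big\|+\frac{4|I|}{N}.$$

Combine the two inequalities and multiply by $2N^2$. ∎

### Proof of Theorems 3 and 4

For Theorem 3, take $V=1$ throughout. When $\bar\kappa\ge1$, define

$$W=\min\{V,\bar\kappa^{1/12}\},\qquad N=(\bar\kappa/W^2)^{1/5},\qquad \Gamma=W^2N^3 .$$

These parameters satisfy

$$W^2=\min\{V^2,N\},\qquad \bar\kappa=\Gamma N^2,\qquad N^3\le\Gamma\le N^4,\qquad \Phi_V=1+\Gamma/K^2 . \tag{7}$$

**Upper bounds.** Apply Theorem 1 with $N$ rounded down to a power of two, and use (7). If $\bar\kappa<1$, apply it with $N=1$.

**Lower bounds.** We use the blur of Lemma 5, which acts separately on each row of the image.

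Let $C_0$ be a large absolute constant. Suppose first that $\bar\kappa<1$ or $\Gamma<C_0K^2$, so that $\Phi_V\lesssim1$. Let each $w_t$ be a constant unit vector in a previously unused row. It has eigenvalue $1$, so (1) gives $R_T\ge T/2=\mathcal S_T/2$.

From now on $\Gamma\ge C_0K^2$. By (7), $N$ then exceeds any prescribed absolute constant once $C_0$ is large enough.

*Step 1: the video.* Let $L=\lfloor\Gamma N/64\rfloor$. Then $N^4/128\le L\le N^5/64$ and $L\le\kappa$. Use rows of length $4(K+1)KL$.

We describe an episode of $L$ rounds, numbered $1,\dots,L$, on $2L+1$ previously unused rows. Lemma 5 supplies the following unit vectors, each in its own row:

- a stripe $u$, with eigenvalue $\alpha$;
- for each $t$, a probe $v_t$ of order $K+1$;
- for each $t$, a probe $v_t'$ of order $KL$.

Let $J=\{t<L:b_t>N^2\}$, and set

$$w_t=\frac{\delta_t}{\sqrt3}(u+v_t+v_t'),\qquad \delta_t=\begin{cases}W,&t\in J,\\ 1,&t\notin J.\end{cases}$$

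The matrix $A$ does not depend on the solver. For a scheduled solver, $J$ is therefore known in advance, and Assumption 2 holds. If $V=1$, then $W=1$ and the video does not depend on the solver either.

Let $R$ be the regret incurred during the episode, and let $S=\sum_{t\le L}\delta_t^2$. By (1) and Lemma 5,

$$6R\ge\alpha\sum_{t\le L}\Big(\sum_{s\le t}\delta_sG_{s,t}(\alpha)\Big)^2+\sum_{t<L}\frac{\delta_t^2\|q_t\|^2}{40K^2}+\sum_{s\le t\le L}\frac{\|G_{s,t}\|^2}{10K^2L^2}. \tag{8}$$

We claim that $R\gtrsim\Gamma S/K^2$. To prove this, we may assume

$$R\le\frac{\Gamma S}{480e^8K^2}. \tag{9}$$

*Step 2: the probes limit amplification.* The second term of (8) gives $\sum_{t<L}\delta_t^2b_t^2\le\Gamma S/2$. Hence $W^2|J|N^4\le N^4S/2$. Since $S\le L+W^2|J|$, we get $S\le2L$. It follows that

$$\sum_{t<L}b_t^2\le\Gamma L,\qquad \sum_{t\in J}b_t^2\le N^3L,\qquad \sum_{t\in J}b_t\le NL . \tag{10}$$

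In particular, $b_t\le N^4/8$ for all $t<L$, and $\sum_{t<L}b_t\le2N^2L$. The third term of (8), together with (9), gives $\|G_{s,t}\|^2\le\Gamma L^3\le N^{20}$.

*Step 3: progress is slow.* By Lemma 4(b), $a_r\le b_r$, so $a_r>N^2$ is possible only for $r\in J$. Theorem 2 and (10) give, for all $s\le t\le L$,

$$\sum_{s\le r<t}a_r\le8NL+20N^2\log N+20L+NL\le10NL\le\tfrac{10}{64}\bar\kappa . \tag{11}$$

*Step 4: the solver falls behind the stripe.* Put $y_r=1-q_r(\alpha)$. Lemma 4(b) at $\xi=1/\bar\kappa$ gives

$$y_r\le\frac{a_r}{\bar\kappa}+\frac{2b_r}{\bar\kappa^2},\qquad |y_r|\le\frac{2b_r}{\bar\kappa}\le\frac12 .$$

Since $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, and $b_r\ge1$, we have

$$\log q_r(\alpha)\ge-\frac{a_r}{\bar\kappa}-\frac{6b_r^2}{\bar\kappa^2}.$$

Sum this over $s\le r<t$, using (10), (11) and $\Gamma L\le\bar\kappa^2/64$. The result is $G_{s,t}(\alpha)\ge e^{-1/4}\ge1/2$. The first term of (8) now gives

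$$R\ge\frac{\alpha L^3}{72}\ge\frac{\alpha L^2}{144}\,S\gtrsim\frac{\Gamma^2N^2}{K^2\bar\kappa}\,S=\frac{\Gamma}{K^2}\,S .$$

This proves the claim.

*Step 5: all horizons.* Play $\lfloor T/L\rfloor\ge1$ episodes on disjoint sets of rows. Fill the remaining rounds with unit moves in one further row. The full episodes account for at least half of $\mathcal S_T$. This proves Theorems 3(a) and 4(a).

**Equal nonzero moves.** For a scheduled solver, (1) shows that $R_T$ is a positive semidefinite quadratic form in $w=(w_t)$. Take the instance for $V=\infty$. Write $w=w'+w''$, where $w'$ keeps the moves of length $1$ and $w''$ keeps the others. Then

$$R_T(w)\le2R_T(w')+2R_T(w''),\qquad \mathcal S_T(w)=\mathcal S_T(w')+\mathcal S_T(w'').$$

So one of the two videos has at least half the ratio $R_T/\mathcal S_T$ of $w$. This proves Theorem 4(c). ∎

### Proof of Theorem 5

The constant term in both lower bounds follows from Theorem 3(a).

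**CG.** Use one row of length $2K$. By Lemma 5, $H$ has unit eigenvectors $u_0,\dots,u_K$ with eigenvalues

$$\lambda_j=\alpha+(1-\alpha)\sin^2\frac{j\pi}{2K}\ge\frac{j^2}{K^2}.$$

Put $c_0=c_K=1/2$ and $c_j=1$ otherwise. With $\mathsf T_K$ the Chebyshev polynomial, define

$$\bar e=\sum_{j=0}^K\frac{\sqrt{c_j}}{\lambda_j}u_j,\qquad q(\lambda)=\tau\,\mathsf T_K\Big(\frac{1+\alpha-2\lambda}{1-\alpha}\Big),$$

where $\tau\in(0,1)$ is chosen so that $q(0)=1$. Then $q(\lambda_j)=(-1)^j\tau$.

Started at error $\bar e$, CG minimizes $\sum_jc_jp(\lambda_j)^2/\lambda_j$ over admissible $p$. Discrete Chebyshev orthogonality gives $\sum_jc_j(-1)^jr(\lambda_j)=0$ whenever $\deg r<K$. This is the first-order optimality condition at $q$, so CG applies $q$.

Take $w_1=-\bar e$, and $w_t=q(H)\bar e-\bar e$ for $t\ge2$. Then $e_t=\bar e$ in every round, so $R_T\ge T\kappa/4$.

For $x\ge0$ we have $\mathsf T_K(1+x)\le\cosh(K\sqrt{2x})\le e^{K^2x}$. Hence $1-\tau\le4K^2\alpha$, and for $t\ge2$,

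$$\delta_t^2\le8K^4+4\sum_{j\ge1}\frac{K^4}{j^4}\le13K^4 .$$

Also $\delta_1^2\le\kappa^2+2K^4$. For $T\ge\kappa^2$ we conclude that $\mathcal S_T\le14K^4T$, and so $R_T\ge\kappa\mathcal S_T/(56K^4)$.

**Stationary solvers.** For the lower bound we may assume $\bar\kappa\ge2$. If $|q(\lambda)|>1$ for some $\lambda\in[\alpha,1]$, a single move at that eigenvalue makes $R_T/\mathcal S_T$ unbounded. Otherwise Lemma 4(b) gives $|1-q(\alpha)|\le2e^4/\bar\kappa$. The moves $w_1=-u$ and $w_t=(q(\alpha)-1)u$ for $t\ge2$ keep the error equal to the stripe $u$. For large $T$, this gives $R_T/\mathcal S_T\gtrsim\alpha\bar\kappa^2=\kappa/K^4$.

For the upper bound take $q=F_{K+1}$. By (1), Young's convolution inequality and Lemma 1 with $k=K$, the coefficient is at most

$$\max_{\lambda\in[\alpha,1]}\frac{\lambda}{(1-q(\lambda))^2}\lesssim\max_{\lambda\in[\alpha,1]}\frac{\lambda}{\min\{1,K^2\lambda\}^2}\le1+\frac{\kappa}{K^4}.\qquad∎$$

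## Appendix: Proof of lemmas

**Lemma 1.** Let $k,n\ge1$, $\lambda=\sin^2\varphi\in(0,1]$ and $\theta\in(0,\pi/2]$. Then

$$\prod_{j=0}^{k-1}\Big(1-\frac{\lambda}{\sin^2\frac{\theta+j\pi}{k}}\Big)=1-\frac{\sin^2k\varphi}{\sin^2\theta},\qquad F_n(\lambda):=\prod_{j=1}^{n-1}\Big(1-\frac{\lambda}{\sin^2\frac{j\pi}{n}}\Big)=\frac{\sin^2n\varphi}{n^2\lambda}.$$

Moreover, $0\le F_n\le1$. With $\ell=\min\{1,k^2\lambda\}$, we have $\lambda F_n^2\le\ell/k^2$ for $n\ge k$, and $F_{k+1}\le e^{-\ell/3}$.

*Proof.* The first identity is the classical factorization

$$\cos2k\varphi-\cos2\theta=2^{k-1}\prod_{j=0}^{k-1}\Big(\cos2\varphi-\cos\frac{2\theta+2\pi j}{k}\Big),$$

divided by its value at $\varphi=0$. Removing the factor $j=0$ and letting $\theta\to0$ gives the second identity. Thus $F_n$ is the normalized Fejér kernel.

Since $|\sin n\varphi|\le\min\{1,n|\sin\varphi|\}$, we have $0\le F_n\le\min\{1,1/(n^2\lambda)\}$. This also bounds $\lambda F_n^2$.

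If $\lambda\le\sin^2\frac{\pi}{k+1}$, all factors of $F_{k+1}$ lie in $[0,1]$. Their rates sum to $-F_{k+1}'(0)=k(k+2)/3$, so $F_{k+1}\le e^{-k^2\lambda/3}$. Otherwise $(k+1)^2\lambda\ge4$, and $F_{k+1}\le1/4\le e^{-\ell/3}$. ∎

For an integer interval $I$ and $\mu\in[0,1]$, write $p_I=\prod_{i\in I}(1-\sigma_i\mu)$ and $U_I=\sum_{i\in I}\sigma_i$.

**Lemma 2.** Let $B$ be a block of size $n$ and angle $\theta$, and write $\mu=\sin^2\psi$.

(a) We have $p_B=1-\sin^2(n\psi)/\sin^2\theta$ and $U_B=n^2/\sin^2\theta$.

(b) If $B$ has left half $B_0$ and right half $B_1$, then $U_{B_0}=\cos^2(\theta/2)\,U_B\ge U_B/2$ and $|p_{B_0}|\le U_{B_0}/U_{B_1}$.

(c) If $B=[i,i+n_i)$, then $|p_B|\le1$ and $U_B\le2n_i^2$.

(d) Every initial segment $I$ of $B$ satisfies $|p_I|\le\max\{1,\mu U_I\}$.

*Proof.* (a) Induct on $n$. With $y=\sin^2(n\psi/2)$,

$$\Big(1-\frac{y}{\sin^2(\theta/2)}\Big)\Big(1-\frac{y}{\cos^2(\theta/2)}\Big)=1-\frac{4y(1-y)}{\sin^2\theta}=1-\frac{\sin^2n\psi}{\sin^2\theta}.$$

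Differentiating at $\mu=0$ gives $U_B$.

(b) The formula for $U_{B_0}$ follows from (a) and $\theta\le\pi/2$. Also $p_{B_0}\in[-\cot^2(\theta/2),1]$, and $U_{B_0}/U_{B_1}=\cot^2(\theta/2)\ge1$.

(c) This block either has size $N$ or is a right half. Its angle is therefore at least $\pi/4$, and (a) applies.

(d) For a whole block, (a) gives $1-\mu U_B\le p_B\le1$. In general, induct on $n$. If $I\subseteq B_0$, apply the hypothesis to $B_0$. Otherwise apply it to $B_1$ and use (b):

$$|p_I|\le|p_{B_0}|\max\{1,\mu U_{B_1}\}\le\max\{|p_{B_0}|,\mu U_{B_0}\}\le\max\{1,\mu U_I\}.\qquad∎$$

**Lemma 3.** Let $N^{-2}\le\ell\le1$, $0\le\mu\le\ell$ and $\rho=e^{-\ell/6}$. There are numbers $h_i(j)\ge0$, vanishing for $j\ge n_i$, such that:

(a) every nonempty finite interval $I$ of positive integers satisfies $|p_I|\le2+\sum_{i\in I}h_i(\max I-i+1)$;

(b) every $i$ satisfies $\sum_{j\ge1}\rho^j\gamma_jh_i(j)^2\lesssim\ell^{7/6}n_i^4$.

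*Proof.* Let $\bar n$ be the least power of two with $\ell\bar n^2\ge1$. Then $\bar n\le N$ and $\ell\bar n^2<4$. Set $h_i(j)=|p_{[i,i+j)}|$ if $n_i\ge\bar n$ and $1\le j<n_i$. Set $h_i(j)=0$ otherwise.

(a) Let $i=\min I$. If $|I|\ge n_i$, delete $[i,i+n_i)$ from $I$. By Lemma 2(c), this does not decrease $|p_I|$. Repeat until the remainder is empty or equals $[i,i+j)$ with $j<n_i$. In the latter case, if $n_i\ge\bar n$, its product has modulus $h_i(j)$. If $n_i<\bar n$, Lemma 2(c,d) bounds the modulus by $\max\{1,2\ell n_i^2\}\le2$.

(b) For a block $B=[i,i+n)$, define

$$\Psi(B)=\sum_{j=1}^{n-1}\gamma_j\,p_{[i,i+j)}^2+\frac{2U_B^2}{n^3}.$$

For $n\ge2$, put $\omega=U_{B_0}/U_{B_1}$. We first show that

$$\Psi(B)\le\Psi(B_0)+\omega^2\Psi(B_1). \tag{12}$$

The terms with $j<n/2$ appear in $\Psi(B_0)$. Those with $j>n/2$ are covered by $\omega^2\Psi(B_1)$, because $|p_{B_0}|\le\omega$ and $\gamma_j=\gamma_{j-n/2}$. For the remaining terms, use $\gamma_{n/2}\le n$, $U_{B_1}\ge n^2/4$ and $U_B\le2U_{B_0}$ to get

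$$\gamma_{n/2}\,\omega^2+\frac{2U_B^2}{n^3}\le\frac{24U_{B_0}^2}{n^3}.$$

The unused terms on the right of (12) total $32U_{B_0}^2/n^3$. This proves (12).

Next we show that a block of size $2^r\bar n$ and angle $\theta$ satisfies

$$\frac{\Psi(B)}{U_B^2}\le5\bar n\ell^2\Big(\frac32\Big)^r(1+\cos^2\theta). \tag{13}$$

For $r=0$ we have $\ell U_B\ge1$, so Lemma 2(d) bounds each product by $\ell U_B$. Also $\sum_{j=1}^{\bar n-1}\gamma_j\le3\bar n$ by (2), and $\bar n^{-3}\le\bar n\ell^2$. This proves the base case.

For the inductive step, (12) and Lemma 2(b) give

$$\frac{\Psi(B)}{U_B^2}\le\cos^4\frac\theta2\,\Big(\frac{\Psi(B_0)}{U_{B_0}^2}+\frac{\Psi(B_1)}{U_{B_1}^2}\Big).$$

The factors $1+\cos^2(\cdot)$ of the two halves sum to $3$, and

$$3\cos^4(\theta/2)=\tfrac34(1+\cos\theta)^2\le\tfrac32(1+\cos^2\theta).$$

This proves (13).

Now let $n_i\ge\bar n$, and let $b\ge1$ be an integer. Take the least power of two that is at least $\max\{b,\bar n\}$, and cap it at $n_i$. Apply (13) to the block $B$ of this size starting at $i$. Since $U_B\le2n_i^2$ and $3/2\le2^{2/3}$,

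$$\sum_{1\le j<b}\gamma_jh_i(j)^2\le40\,\bar n\ell^2n_i^4\Big(1+\frac{2b}{\bar n}\Big)^{2/3}.$$

Average this over a geometric $b$ with $\Pr(b>j)=\rho^j$, whose mean is at most $7/\ell$. By Jensen's inequality and $\bar n\asymp\ell^{-1/2}$,

$$\sum_{j\ge1}\rho^j\gamma_jh_i(j)^2\le40\,\bar n\ell^2n_i^4\Big(1+\frac{14}{\ell\bar n}\Big)^{2/3}\lesssim\ell^{7/6}n_i^4 .\qquad∎$$

**Lemma 4.** (a) If $\deg p\le n$ and $z\in\mathbb C$ has $|z|\ge\alpha$, then $|p(z)|\le\|p\|e^{4n\sqrt{|z|}}$.

(b) Let $\bar\kappa\ge1$, let $q$ be admissible, and put $a=-q'(0)/K^2$ and $b=e^4\|q\|$. Then $b\ge\max\{1,|a|\}$, and

$$|q(\xi/K^2)-1+a\xi|\le2b|\xi|^2\qquad\text{for all complex }\xi\text{ with }|\xi|\le1/2 .$$

*Proof.* (a) Bernstein's classical inequality states that a polynomial of degree at most $n$ bounded by $1$ on $[-1,1]$ has modulus at most $(|y|+\sqrt{|y^2-1|})^n$ at every $y\in\mathbb C$. Apply it at $y=(1+\alpha-2z)/(1-\alpha)$. With $r=|y-1|\le8|z|$,

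$$|y|+\sqrt{|y^2-1|}\le1+r+\sqrt{r(r+2)}=e^{\operatorname{arccosh}(1+r)}\le e^{\sqrt{2r}}\le e^{4\sqrt{|z|}} .$$

(b) By (a), $|q(\xi/K^2)|\le b$ on the circle $|\xi|=1$. Cauchy's estimate bounds every coefficient of this polynomial in $\xi$ by $b$. Summing the terms of degree at least two finishes the proof. ∎

**Lemma 5.** On images with cyclic rows of even length $M$, define the two-pixel blur

$$(Ax)_{r,c}=\frac{1+\sqrt\alpha}{2}\,x_{r,c}+\frac{1-\sqrt\alpha}{2}\,x_{r,c+1}.$$

In each row, $H$ has the eigenvalues $\alpha+(1-\alpha)\sin^2(j\pi/M)$ for $0\le j\le M/2$. The constant pattern has eigenvalue $1$, and the *stripe* $(-1)^c/\sqrt M$ has eigenvalue $\alpha$. If $4n\mid M$, each row contains a unit vector $v$, called a *probe of order $n$*, such that

$$\|Ap(H)v\|^2\ge\frac{\|p\|^2}{10n^2}\qquad\text{for every real polynomial }p\text{ of degree less than }n .$$

*Proof.* On each row, $H$ is cyclic convolution with $(\frac{1-\alpha}4,\frac{1+\alpha}2,\frac{1-\alpha}4)$. The vectors $(-1)^c\cos(2\pi jc/M)$ give the stated eigenvalues.

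If $4n\mid M$, these include the Chebyshev nodes

$$\lambda_j=\alpha+(1-\alpha)\sin^2\frac{(2j-1)\pi}{4n},\qquad 1\le j\le n .$$

Let $u_j$ be corresponding unit eigenvectors. Since $\lambda_j\ge(2j-1)^2/(4n^2)$, we have $D:=\sum_j1/\lambda_j\le5n^2$. Set $v=\sum_j(D\lambda_j)^{-1/2}u_j$. Then $\|v\|=1$ and

$$\|Ap(H)v\|^2=\frac1D\sum_jp(\lambda_j)^2 .$$

Let $c_0,\dots,c_{n-1}$ be the Chebyshev coefficients of $p$ on $[\alpha,1]$. Discrete orthogonality and Cauchy–Schwarz give

$$\sum_jp(\lambda_j)^2\ge\frac n2\sum_ic_i^2\ge\frac12\Big(\sum_i|c_i|\Big)^2\ge\frac12\|p\|^2 .\qquad∎$$
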